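\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{mathptmx}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Ib}{\mathbb{I}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Proj}{Proj}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{A One-Dimensional Proof of the Uniform Error Bound\\ for Risk-Averse Value Function Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the least-squares method of Ruszczy\'nski and Yang for evaluating a policy under a Markov risk measure. Their main theorem bounds, uniformly in time, the error caused by mini-batch estimation of the risk. Its proof quotes a concentration inequality for self-normalized vector martingales, which is usually obtained by integrating a family of supermartingales against a multivariate Gaussian measure. We give a short proof from first principles. In suitable coordinates, a new observation affects only one variable, and the theorem reduces to a scalar estimate that follows from convexity and $\cosh x\le \e^{x^2/2}$. The constant is explicit, and the features may form an arbitrary adapted sequence. Finally, we derive the consistency of the method from the same inequality.
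\end{abstract}

\section{Introduction}

Let a stationary policy be fixed in a Markov decision process with the states $\Xc=\{1,\dots,n\}$. It determines a cost vector $c\in\Rb^n$ and a transition matrix $P$ with rows $P_i$. When the costs are discounted by a factor $\alpha\in(0,1)$ and evaluated by a Markov risk measure \cite{R10}, the value of the policy solves a Bellman equation in which a nonlinear \emph{transition risk mapping} replaces the conditional expectation. For large $n$, the value is approximated by $\varPhi\theta$, where the row $\varPhi_i$ lists $M\ll n$ \emph{features} of the state $i$, and $\theta\in\Rb^M$ is learned by simulation.

A temporal difference method for this problem was analyzed in \cite{KR21}. Ruszczy\'nski and Yang \cite{RY23} proposed a least-squares method based on \emph{mini-batch} transition risk mappings, which have unbiased estimates; see \cite{RZ26} for a later use of these mappings. Their main error estimate, \cite[Thm.~4.4]{RY23}, compares the coefficients computed from the sampled risks with those computed from the exact risks, at all times simultaneously. Our goal is a simpler proof of this theorem.

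The argument in \cite{RY23} is a reduction to the self-normalized inequality of \cite[Thm.~1]{APS11} (see also \cite[Thm.~14.7]{PLS09}), and all the work lies in that inequality. Its standard proof is the method of mixtures, which goes back to \cite{RS70}. A proof based on the variational formula for relative entropy is given in \cite{Z24}.

Several works analyze the least-squares error one observation at a time. This approach appears in \cite{LW82}, with asymptotic conclusions, and in \cite{DHK08}, with extra logarithmic factors. Ref.~\cite{MGR25} normalizes each step by the updated Gram matrix, as we do, and then applies an inequality of Pinelis. Ref.~\cite{J26} verifies directly that a log-determinant potential with the Bennett rate function is a supermartingale. The bounds in these two papers have a different form from the one needed here. Another line of work converts regret bounds for online regression into tail bounds \cite{APS12,RS17}. Closest to our argument is the link, described in \cite{CQRZ26}, between self-normalized bounds and the forecaster of Vovk, Azoury, and Warmuth \cite{V01,AW01}.

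Thus, neither the inequality nor the supermartingale that we use is new. Our contribution is the verification of the supermartingale property: one change of coordinates makes the question one-dimensional, and a two-point estimate settles it.

In section \ref{s:mini}, we recall the mini-batch estimates and prove the scalar inequality. In section \ref{s:ls}, we prove the main theorem and compare the proof with the existing ones. Section \ref{s:abstract}, which is not needed for the main theorem, treats the two other theorems of \cite{RY23}.

\section{Mini-Batch Estimates of Transition Risk}
\label{s:mini}

A transition risk mapping assigns a number $\sigma_i(p,v)$ to a probability vector $p$ on $\Xc$ and a function $v\in\Rb^n$. As in \cite{RY23}, it is \emph{coherent}: in its second argument it is convex, monotonic, and positively homogeneous, and $\sigma_i(p,v+\beta\one)=\sigma_i(p,v)+\beta$ for $\beta\in\Rb$. It also has the \emph{support property}: it depends only on the values of $v$ on the support of $p$.

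Let $P_i^{(N)}$ be the empirical measure of $N$ independent draws from $P_i$. The associated mini-batch mapping is
\begin{equation}
\label{mini}
\sigma_i^{(N)}(P_i,v)=\Eb\big[\sigma_i(P_i^{(N)},v)\big].
\end{equation}
Comparing $v$ with constant functions, we see that the estimate $\sigma_i(P_i^{(N)},v)$ lies between $\min v$ and $\max v$, and so does its mean. Its error is therefore centered, and
\begin{equation}
\label{range}
\big|\sigma_i(P_i^{(N)},v)-\sigma_i^{(N)}(P_i,v)\big|\le \max v-\min v .
\end{equation}
We need only one fact about centered bounded errors. Its first step is the classical comparison with a two-point distribution \cite{H63}.

\begin{lemma}
\label{l:scalar}
If $\Eb[\eta]=0$ and $|\eta|\le 1$, then for all $z\in\Rb$ and $r\in[0,1)$,
\begin{equation}
\label{scalar}
\Eb\Big[\exp\frac{(z+r\eta)^2}{2}\Big]\le \frac{1}{\sqrt{1-r^2}}\,\exp\frac{z^2}{2(1-r^2)} .
\end{equation}
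\end{lemma}
\begin{proof}
The function $f(x)=\e^{(z+rx)^2/2}$ is convex, so $f(\eta)\le\frac{1+\eta}{2}f(1)+\frac{1-\eta}{2}f(-1)$. Taking expectations and using $\cosh x\le \e^{x^2/2}$, we get
\begin{equation}
\label{chain}
\Eb[f(\eta)]\le \e^{(z^2+r^2)/2}\cosh(rz)\le \e^{r^2/2}\,\e^{(1+r^2)z^2/2}.
\end{equation}
Both $\e^{r^2}$ and $1+r^2$ are at most $1/(1-r^2)$.
\end{proof}

\section{Least-Squares Policy Evaluation}
\label{s:ls}

\subsection{The Sampled and the Idealized Coefficients}

We describe one iteration of the method of \cite[\S4.3]{RY23}. The approximation $v=\varPhi\theta^{\ell-1}$ from the preceding iteration is fixed, and we omit the iteration number $\ell$.

The method simulates a path $s_0,s_1,\dots$ of the chain. At the state $s_t$, it draws $N$ independent successors from $P_{s_t}$, and one of them, chosen uniformly, becomes $s_{t+1}$. Let $\widetilde\sigma_t=\sigma_{s_t}(P_{s_t}^{(N)},v)$ be the risk estimate computed from this batch, and set
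\[
\sigma_t=\sigma_{s_t}^{(N)}(P_{s_t},v),\qquad \eta_t=\widetilde\sigma_t-\sigma_t,\qquad \varphi_t=\varPhi_{s_t}^\top,\qquad c_t=c(s_t).
\]
Let $\Fc_t$ be the $\sigma$-algebra of the history up to the arrival at $s_t$. Then $\varphi_t$ is $\Fc_t$-measurable, $\eta_t$ is $\Fc_{t+1}$-measurable, and $\Eb[\eta_t\,|\,\Fc_t]=0$ by \eqref{mini}.

For a regularization parameter $\lambda>0$, define
\begin{equation}
\label{LS}
\varLambda_T=\lambda\Ib+\sum_{t=0}^{T-1}\varphi_t\varphi_t^\top,\qquad
S_T=\sum_{t=0}^{T-1}\eta_t\varphi_t,\qquad
Q_T=S_T^\top\varLambda_T^{-1}S_T .
\end{equation}
The coefficients computed by the method, and their idealized counterparts, are
\begin{equation}
\label{theta}
\widetilde\theta_T=\varLambda_T^{-1}\sum_{t=0}^{T-1}\varphi_t(c_t+\alpha\widetilde\sigma_t),\qquad
\hat\theta_T=\varLambda_T^{-1}\sum_{t=0}^{T-1}\varphi_t(c_t+\alpha\sigma_t).
\end{equation}
These are the formulas (27)--(29) of \cite{RY23}, on which the analysis there is based.\footnote{The objectives (25)--(26) of \cite{RY23}, read literally, lead to the matrix $\varGamma=\varLambda_T+(T-1)\lambda\Ib$ in place of $\varLambda_T$ in \eqref{theta}. Theorem \ref{t:main} holds in that case too, because $\varGamma^{-1}\varLambda_T\varGamma^{-1}\preceq\varGamma^{-1}\preceq\varLambda_T^{-1}$.}

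\subsection{The Uniform Error Bound}

The next lemma does not involve the Markov structure. It is the bounded case of \cite[Thm.~1]{APS11}.

\begin{lemma}
\label{l:vector}
Let $\{\Fc_t\}_{t\ge0}$ be any filtration and let $R>0$. Suppose $\varphi_t\in\Rb^M$ is $\Fc_t$-measurable, $\eta_t$ is $\Fc_{t+1}$-measurable, $\Eb[\eta_t\,|\,\Fc_t]=0$, and $|\eta_t|\le R$. Then for every $\delta>0$, with probability at least $1-\delta$, the quantities \eqref{LS} satisfy
\begin{equation}
\label{vector}
Q_T\le 2R^2\ln\Big(\frac{(\det\varLambda_T)^{1/2}}{\delta\lambda^{M/2}}\Big)\quad\text{for all } T\ge 0 .
\end{equation}
\end{lemma}
\begin{proof}
Dividing $\eta_t$ by $R$, we may assume that $R=1$. Then \eqref{vector} says that the process
\[
Z_t=\Big(\frac{\lambda^M}{\det\varLambda_t}\Big)^{1/2}\e^{Q_t/2},\qquad Z_0=1,
\]
never exceeds $1/\delta$. We show that it is a supermartingale.

Fix $t$. For an invertible matrix $B$, the substitution $S\mapsto BS$, $\varLambda\mapsto B\varLambda B^\top$ preserves $Q_t$, $Q_{t+1}$, and $\det\varLambda_t/\det\varLambda_{t+1}$. Take $B=H\varLambda_{t+1}^{-1/2}$, where $H$ is the reflection (or the identity) that maps $\varLambda_{t+1}^{-1/2}\varphi_t$ to $re_1$, with $r\ge0$ and $e_1$ the first unit vector. This matrix is $\Fc_t$-measurable, and
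\[
B\varLambda_{t+1}B^\top=\Ib,\qquad
B\varLambda_tB^\top=\diag(1-r^2,1,\dots,1),\qquad
BS_{t+1}=BS_t+r\eta_te_1 .
\]
Here $r<1$, because $\varLambda_t$ is positive definite. The coordinates $2,\dots,M$ contribute equally to $Q_t$ and $Q_{t+1}$. With $z$ denoting the first coordinate of $BS_t$, we thus have
\begin{equation}
\label{ratio}
\frac{Z_{t+1}}{Z_t}=\sqrt{1-r^2}\;\exp\Big(\frac{(z+r\eta_t)^2}{2}-\frac{z^2}{2(1-r^2)}\Big).
\end{equation}
As $z$ and $r$ are $\Fc_t$-measurable, Lemma \ref{l:scalar} gives $\Eb[Z_{t+1}\,|\,\Fc_t]\le Z_t$.

We finish with Ville's stopping argument \cite{V39}. If $\tau$ is the first time at which $Z_t>1/\delta$, then $\Pb\{\tau\le T\}\le\delta\,\Eb[Z_{\min(\tau,T)}]\le\delta$ for every $T$. Hence $\Pb\{\tau<\infty\}\le\delta$.
\end{proof}

We now obtain \cite[Thm.~4.4]{RY23}. That theorem asserts the existence of a constant $R>0$ for which the bound below holds; we also specify its value.

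\begin{theorem}
\label{t:main}
Let $R>0$ satisfy $R\ge\max v-\min v$. For every $\delta>0$, with probability at least $1-\delta$,
\begin{equation}
\label{main}
\big\langle\widetilde\theta_T-\hat\theta_T,\,\varLambda_T(\widetilde\theta_T-\hat\theta_T)\big\rangle
\le 2\alpha^2R^2\ln\Big(\frac{(\det\varLambda_T)^{1/2}}{\delta\lambda^{M/2}}\Big)\quad\text{for all }T\ge1 .
\end{equation}
\end{theorem}
\begin{proof}
By \eqref{theta}, $\widetilde\theta_T-\hat\theta_T=\alpha\varLambda_T^{-1}S_T$, so the left-hand side equals $\alpha^2Q_T$. By \eqref{range}, $|\eta_t|\le R$, and Lemma \ref{l:vector} applies.
\end{proof}

The constant depends only on the range of $v$, with no factor involving $n$, $M$, $N$, or $\lambda$. Since Lemma \ref{l:vector} allows arbitrary adapted features, the bound also covers restarts and multiple episodes.

\begin{remark}
\label{r:subg}
The proof in \cite{RY23} takes for $R$ a conditional sub-Gaussian constant of the errors, which may be smaller than their bound. Our reduction yields \eqref{main} with every such constant as well, because boundedness enters only through \eqref{scalar}. Suppose that $\Eb[\e^{a\eta}]\le\e^{a^2/2}$ for all $a\in\Rb$, and let $G$ be an independent standard normal variable. The familiar identity $\e^{x^2/2}=\Eb[\e^{xG}]$ gives
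\[
\Eb\big[\e^{(z+r\eta)^2/2}\big]=\Eb\big[\e^{zG+r\eta G}\big]\le\Eb\big[\e^{zG+r^2G^2/2}\big]
=\frac{1}{\sqrt{1-r^2}}\exp\frac{z^2}{2(1-r^2)},
\]
which is \eqref{scalar}. This variant uses a one-dimensional Gaussian integral. It is not needed for the theorem as stated in \cite{RY23}.
\end{remark}

\begin{remark}
\label{r:leverage}
For bounded errors, the proof gives slightly more. The number $r^2$ at step $t$ equals $h_t=\varphi_t^\top\varLambda_{t+1}^{-1}\varphi_t$. If we keep the factor $\e^{r^2/2}$ in \eqref{chain}, the same calculation shows that, for $R=1$, the process $\exp\big(\frac12Q_T-\frac12\sum_{t<T}h_t\big)$ is a supermartingale. The right-hand side of \eqref{main} may therefore be replaced by
\[
\alpha^2R^2\Big(\sum_{t=0}^{T-1}h_t+2\ln\frac1\delta\Big).
\]
This is never larger, since $\sum_{t<T}h_t\le-\sum_{t<T}\ln(1-h_t)=\ln(\det\varLambda_T/\lambda^M)$. For fixed $T$, it also stays bounded when $\lambda\downarrow0$, because $h_t<1$.
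\end{remark}

\subsection{Comparison with Other Proofs}

The mixture proof \cite{APS11,PLS09} arrives at the same process $Z_t$. For bounded errors, it first establishes the sub-Gaussian property and forms an exponential supermartingale for every vector in $\Rb^M$. It then selects a Gaussian measure on these vectors, interchanges integration and expectation, and evaluates the resulting $M$-dimensional integral by completing the square. The proof in \cite{Z24} starts from the same family, and replaces the evaluation of the integral by the Donsker--Varadhan formula and the relative entropy of two multivariate Gaussian measures. Our proof needs no such family and no auxiliary measure. Its only process is the one read off from the assertion, and the only average that it evaluates is over the two points $\pm1$.

The route through online regression has three parts: a regret bound for a forecaster, a determinant lemma to sum the terms $h_t$, and a tail bound for an auxiliary martingale built from the forecasts. In our coordinates, the forecast of \cite{V01,AW01} is $rz=\varphi_t^\top\varLambda_{t+1}^{-1}S_t$. The three parts correspond, respectively, to
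\[
1+r^2\le\frac1{1-r^2},\qquad \e^{r^2}\le\frac1{1-r^2},\qquad \cosh(rz)\le\e^{r^2z^2/2}.
\]
The underlying cancellation is thus the same as ours, and that route also leads to the bound of Remark \ref{r:leverage}. Formula \eqref{ratio} makes the forecaster, the regret, the auxiliary martingale, and the rank-one update formulas for the inverse and the determinant unnecessary.

Finally, \cite{MGR25} uses the passage from $\varLambda_t$ to $\varLambda_{t+1}$ only through the inequality $\varLambda_{t+1}^{-1}\preceq\varLambda_t^{-1}$. We keep the resulting decrease of the quadratic form, from $z^2/(1-r^2)$ to $z^2$. It absorbs the factor $\cosh(rz)$, which is why no tuning parameter is needed.

\section{Abstract Policy Evaluation}
\label{s:abstract}

The two other theorems of \cite{RY23} concern the scheme that the simulation approximates. We include their proofs, so that the whole analysis is available in one place. The chain is now assumed to have a single recurrent class. The solutions of $p(\Ib-P)=0$ are then the multiples of its stationary distribution $q$.

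\subsection{Convergence of the Projected Iteration}

Let $\|w\|_q^2=\sum_iq_iw(i)^2$. For this to be a norm, functions in this subsection are regarded as functions on the recurrent class. Let $\Rc$ be a nonempty, closed, and convex set of such functions (the range of the learning model), and let $\Proj_\Rc$ be the projection on $\Rc$ in this norm. Writing $\vec\sigma(w)$ for the vector with components $\sigma_i^{(N)}(P_i,w)$, we define
\[
D(w)=\Proj_\Rc\big(c+\alpha\vec\sigma(w)\big).
\]

Averaging preserves coherence and the support property. By the dual representation of coherent measures of risk \cite{RS06}, $\sigma_i^{(N)}(P_i,w)=\max_{\mu\in A_i}\mu w$ for a compact convex set $A_i$ of probability vectors. Taking $w=e_j$ shows that $\mu_j=0$ whenever $P_{ij}=0$. The \emph{distortion coefficient} $\varkappa$ is the largest value of $|\mu_j-P_{ij}|/P_{ij}$ over all $i,j$ with $P_{ij}>0$ and all $\mu\in A_i$.

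The next statement is \cite[Thm.~4.2]{RY23}. The argument is that of \cite[Lem.~1]{KR21}, and we claim no simplification of it.

\begin{theorem}
If $\alpha\sqrt{1+\varkappa}<1$, then $D$ has exactly one fixed point, and the iterates $v^{\ell+1}=D(v^\ell)$ converge to it linearly.
\end{theorem}
\begin{proof}
Every $\mu\in A_i$ satisfies $\mu\le(1+\varkappa)P_i$. By Jensen's inequality,
\[
\big|\sigma_i^{(N)}(P_i,u)-\sigma_i^{(N)}(P_i,w)\big|^2\le\max_{\mu\in A_i}|\mu(u-w)|^2\le(1+\varkappa)\sum_jP_{ij}\big(u(j)-w(j)\big)^2 .
\]
Summing with the weights $q_i$ and using $qP=q$, we get $\|\vec\sigma(u)-\vec\sigma(w)\|_q^2\le(1+\varkappa)\|u-w\|_q^2$. The projection is nonexpansive, so $D$ is a contraction with modulus $\alpha\sqrt{1+\varkappa}$, and Banach's fixed point theorem applies.
\end{proof}

\subsection{Consistency for Long Episodes}

We return to the linear model, with $v$ fixed. For a row vector $p\in\Rb^n$ and a number $\beta$, put
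\[
\varTheta(p,\beta)=\big(\beta\Ib+\varPhi^\top\diag(p)\varPhi\big)^{-1}\varPhi^\top\diag(p)\big(c+\alpha\vec\sigma(v)\big),
\]
whenever the inverse exists. One step of the projected iteration from $v$ has the coefficients $\theta^+=\varTheta(q,0)$. On the other hand, $\hat\theta_T=\varTheta(\hat q_T,\lambda/T)$, where $\hat q_T$ is the empirical distribution of $s_0,\dots,s_{T-1}$.

The following result is \cite[Thm.~4.5]{RY23}, together with the rate noted after it. It is proved there by quoting a Hoeffding inequality for Markov chains \cite{M20}. Lemma \ref{l:vector} suffices, if it is combined with a martingale decomposition in the spirit of \cite{GO02}.

\begin{theorem}
Let $\varPhi^\top\diag(q)\varPhi$ be nonsingular. There is a constant $C$ such that, for all $\delta,\varepsilon\in(0,1)$ and every $T\ge C\varepsilon^{-2}\ln(2/\delta)$, we have $\|\hat\theta_T-\theta^+\|\le\varepsilon$ with probability at least $1-\delta$.
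\end{theorem}
\begin{proof}
The linear map $p\mapsto p(\Ib-P)$ is injective on the vectors whose components sum to zero. Hence $\|\hat q_T-q\|_\infty\le K\|\hat q_T(\Ib-P)\|_\infty$, with $K$ depending only on $P$. The $j$th component of $T\hat q_T(\Ib-P)$ equals
\[
\sum_{t=0}^{T-1}\big(\one_{\{s_{t+1}=j\}}-P_{s_tj}\big)+\one_{\{s_0=j\}}-\one_{\{s_T=j\}} .
\]
The terms of the sum are conditionally centered and bounded by 1. Apply Lemma \ref{l:vector} to them, in dimension one, with all features equal to 1, the regularization parameter $T$, and the probability $\delta/n$. Except on an event of probability at most $\delta/n$, the square of the sum is at most $4T\ln(\sqrt2\,n/\delta)$. By the union bound over $j$, with probability at least $1-\delta$,
\[
\|\hat q_T-q\|_\infty\le K\bigg(2\sqrt{\frac{\ln(\sqrt2\,n/\delta)}{T}}+\frac1T\bigg).
\]
The rational function $\varTheta$ is Lipschitz continuous in a neighborhood of $(q,0)$. If $C$ is large enough, the last bound places $(\hat q_T,\lambda/T)$ in that neighborhood and gives $\|\varTheta(\hat q_T,\lambda/T)-\varTheta(q,0)\|\le\varepsilon$.
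\end{proof}

\section{Conclusion}

We summarize what the argument shows.
\begin{itemize}
\item Each step in the uniform error bound of \cite{RY23} is one-dimensional, whatever the number of features.
\item For mini-batch estimates, the one-dimensional inequality follows from a two-point comparison, and neither Gaussian mixtures nor regret bounds have to be invoked.
\item The constant may be taken equal to the range of the current value function approximation.
\item The same inequality yields the consistency of the method, so no external concentration theorem is needed in its analysis.
\end{itemize}

\end{document}
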